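# Diffusion Models on Manifolds: A Short Proof of Adaptivity by Cubature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tang and Yang (2024) proved that a forward-backward diffusion model, trained by score matching over ReLU networks, learns a smooth distribution on an unknown manifold at a rate governed by the intrinsic dimension. The rate is minimax optimal in the Wasserstein metric. Most of their proof builds a score network from local expansions around the nearest point of the manifold. We give a short proof of their theorem that never uses this point. The score is a ratio of Gaussian integrals, and a single cubature lemma replaces these integrals by short sums at every noise level. With different network sizes, the same argument removes the suboptimal term from their bound and gives the minimax rate, up to logarithms, under every Hölder adversarial loss of order at most one.

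## 1 Introduction

A diffusion model generates data by reversing a process that adds Gaussian noise (Song et al., 2020). Its training and sampling take place in the ambient space $\mathbb R^D$, although the data often lie on a manifold of much smaller dimension $d$. Tang and Yang (2024, Theorem 2) showed that the model nevertheless adapts to the manifold. For an $\alpha$-smooth density on a $\beta$-smooth manifold, its error under the $\gamma$-Hölder adversarial loss is, up to logarithms, at most
$$n^{-1/2}\vee n^{-\frac{\beta\gamma}{2\alpha+d}}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}.$$

The hard step is to approximate a nearly singular score by a small network. Their construction treats three ranges of time separately. It runs Newton's method inside the network to project onto the manifold, expands the score around the projected point, and glues the local networks together. This leads to the question: *can a score network of the right size be built without projecting onto the manifold?*

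**Related works.** The division of the analysis into approximation, estimation and sampling on dyadic time blocks is due to Oko et al. (2023), and we retain it. Yakovlev and Puchkin (2025) identified a gap in the estimation step of that paper, and Stéphanovitch et al. (2025) give a repair as part of a concise analysis of full-dimensional densities.

On nonlinear manifolds, three later papers obtain the Wasserstein rate with better dependence on $D$, which we do not track. Azangulov et al. (2024) first fit local models of the support, under additional smoothness. Zhang et al. (2026) approximate the nearest-point projection by a network. Fu et al. (2026) compute it by Gauss–Newton iterations and then use Laplace expansions, for $C^\infty$ manifolds with $d>2$.

When the network may grow as the noise decreases, the smoothness of the Gaussian kernel alone gives good approximations; see Mu et al. (2026) and Gao and Jiao (2026). Our large-noise case uses the same phenomenon, through the moment matching familiar from Gaussian mixtures (Ghosal and van der Vaart, 2001; Saha and Guntuboyina, 2020). Charts with linear coordinates are a standard device in network approximation on manifolds (Shaham et al., 2018).

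**Our contributions.** We prove the theorem of Tang and Yang for their estimator, for all $d\ge1$, $\beta\ge2$, $\alpha\in[0,\beta-1]$ and $\gamma\in(0,1]$. The main new step is a cubature rule whose nodes move linearly with the input. It removes the projection network, the expansion around the projected point and the gluing. The estimation and sampling steps are also proved in full, the latter without constructing a transport map. Finally, we improve $n^{-\beta\gamma/(2\alpha+d)}$ to the optimal $n^{-\beta\gamma/d}$, which to our knowledge is new. Their separate, slower bound for Langevin diffusion is not considered here.

## 2 Diffusion Models and Score Estimation

### 2.1 Forward and backward diffusions

Let $x_1,\dots,x_n$ be independent samples from a distribution $\mu$ on $\mathbb R^D$. Given a schedule $b_t>0$, the forward process is
$$dX_t=-b_tX_t\,dt+\sqrt{2b_t}\,dB_t,\qquad X_0\sim\mu .$$
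At a fixed time we may write $X_t=m_tX_0+\sigma_tZ$, where $Z$ is an independent standard Gaussian vector, $m_t=\exp(-\int_0^tb)$ and $\sigma_t^2=1-m_t^2$. Let $p_t$ be the density of $X_t$. The score $s(x,t)=\nabla\log p_t(x)$ satisfies
$$\sigma_t\,s(X_t,t)=-\mathbb E[Z\mid X_t].\tag{1}$$

The backward process driven by a vector field $S$ is
$$d\overleftarrow Y_u=b_{T-u}\big[\overleftarrow Y_u+2S(\overleftarrow Y_u,T-u)\big]du+\sqrt{2b_{T-u}}\,dB_u .\tag{2}$$
We write $Y_t=\overleftarrow Y_{T-t}$, so that $t$ decreases along the process. If $S=s$ and $Y_{t'}\sim p_{t'}$, then $Y_t\sim p_t$ for $0<t\le t'$ (Haussmann and Pardoux, 1986).

### 2.2 Score estimation

**Definition (Neural network class).** $\Phi(L,W,R,B,V)$ is the set of ReLU networks of depth $L$ and width at most $W$ that have at most $R$ nonzero parameters, all bounded by $B$, and whose output coordinates are bounded by $V$.

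Let $t_k=2^k\tau$ with $t_K=T$, and put $I_k=[t_k,t_{k+1})$ for $0\le k<K$. The score estimator $\widehat S$ minimizes
$$\frac1n\sum_{i=1}^n\int_\tau^T\mathbb E_Z\big|S(m_tx_i+\sigma_tZ,t)+Z/\sigma_t\big|^2\;t\,dt\tag{3}$$
over all $S$ that agree on each $I_k$ with a network in $\Phi_k=\Phi(L_k,W_k,R_k,B_k,V_k)$.

Fix $L_0$ such that $\mu$ is supported in the ball $\mathbb B(0,L_0/2)$, and let $\Pi(y)=y\,\mathbf 1(|y|_\infty\le L_0)$. The distribution estimator $\widehat p$ is the law of $\Pi(Y_\tau)$ when (2) is driven by $\widehat S$ from $Y_T\sim\mathcal N(0,I_D)$. Its error is measured by
$$d_\gamma(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ |f(x)-f(y)|\le|x-y|^\gamma\Big\},\qquad 0<\gamma\le1 .$$
In particular, $d_1$ is the 1-Wasserstein distance.

## 3 Main Results

The symbols $\lesssim$, $\asymp$ and $O$ hide constants that depend only on $D$, $L_0$ and the quantities in the assumptions. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log n$.

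### 3.1 Assumptions

**Assumption A (Manifold).** The support $\mathcal M$ of $\mu$ is a compact $d$-dimensional submanifold without boundary. Its reach is bounded below, and it is $\beta$-smooth with $\beta\ge2$.

**Assumption B (Density).** The density $f^*$ of $\mu$ with respect to the volume of $\mathcal M$ is bounded below by a positive constant and is $\alpha$-smooth, with $0\le\alpha\le\beta-1$.

**Assumption S (Schedule).** There are positive constants $\underline b$ and $C_b$ such that $b_t\ge\underline b$ and $|\partial_t^jb_t|\le C_b^{j+1}j!$ for all $t\ge0$ and $j\ge0$.

Appendix A recalls the definitions of smoothness. Tang and Yang describe the schedule as infinitely differentiable and bounded above and below. Their proof uses this through Lemma 3.3 of Oko et al. (2023), whose setting bounds all derivatives of the schedule by one. Assumption S makes this requirement explicit, in a weaker form.

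### 3.2 Convergence rates

Put $h_*=n^{-1/(2\alpha+d)}$ and $\rho_k=\sqrt{t_k\wedge1}$. In both theorems,
$$T=\underline b^{-1}\log n,\qquad L_k\asymp\log^4n,\qquad \log B_k\asymp\log^4n,\qquad V_k\asymp\sqrt{\log n}/\rho_k .\tag{4}$$

**Theorem 1** (Tang and Yang, 2024, Theorem 2)**.** *Under Assumptions A, B and S, there are parameters satisfying (4), with $\tau\asymp n^{-2\beta/(2\alpha+d)}$ and $W_k,R_k=\widetilde\Theta\big(t_k^{-d/2}\wedge n^{d/(2\alpha+d)}\big)$, such that for every $\gamma\in(0,1]$,*
$$\mathbb E\,d_\gamma(\widehat p,\mu)=\widetilde O\Big(n^{-1/2}\vee n^{-\frac{\beta\gamma}{2\alpha+d}}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}\Big).$$

The network sizes are those of the detailed version of their theorem (their Theorem B.1 and Lemma B.3). Their main text misprints the minimum as a maximum.

Tang and Yang suspected that the suboptimal middle term comes from the use of isotropic noise. It can in fact be removed by taking a smaller $\tau$ and larger networks at the smallest times.

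**Theorem 2.** *Under the same assumptions, let*
$$h_k=\begin{cases}\rho_k,&\rho_k\ge h_*,\\ h_*\wedge(\rho_k^2/n)^{1/(2\beta+d)},&\rho_k<h_*.\end{cases}$$
*There are parameters satisfying (4), with $\tau\asymp n^{-2\beta/d}$ and $W_k,R_k=\widetilde\Theta(h_k^{-d})$, such that for every $\gamma\in(0,1]$,*
$$\mathbb E\,d_\gamma(\widehat p,\mu)=\widetilde O\Big(n^{-1/2}\vee n^{-\frac{\beta\gamma}{d}}\vee n^{-\frac{\alpha+\gamma}{2\alpha+d}}\Big).$$

Up to logarithms, this is the minimax rate established by Tang and Yang (2023). One estimator attains it for all $\gamma\in(0,1]$.

## 4 Technical Highlights

Write $\|S\|_k^2=\int_{I_k}\mathbb E|S(X_t,t)|^2dt$. Both theorems rest on the following approximation result.

**Lemma 1.** *Suppose $\tau\ge n^{-O(1)}$ and $\rho_k\le h\le1$. Set $\varepsilon=0$ if $h=\rho_k$, and $\varepsilon=h^\alpha+h^\beta/\rho_k$ otherwise. For suitable parameters satisfying (4) and $W_k,R_k=\widetilde\Theta(h^{-d})$, some $S\in\Phi_k$ has*
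$$\|S-s\|_k=\widetilde O(\varepsilon+n^{-1/2}).$$

**Fixed nodes for large noise.** At noise level $r$, the score is a ratio of integrals of a Gaussian kernel against $\mu$. On a cell of diameter $r$, the kernel is nearly a polynomial of degree $O(\log n)$. By Carathéodory's theorem, $\mu$ can therefore be replaced on each cell by $\widetilde O(1)$ atoms. The network evaluates the resulting sum.

**Moving nodes for small noise.** When $r$ is small there are too many cells, but only a few matter for a given input $x$. Write a piece of $\mathcal M$ as a graph $z\mapsto G(z)$, so that $U^\top G(z)=z$ for a matrix $U$ with orthonormal columns. Then
$$|G(z)-x|\ge|z-U^\top x| .$$
Whatever the curvature, the kernel is thus concentrated within $\widetilde O(r)$ of the *linear* image $U^\top x$. We apply one fixed cubature rule with nodes $U^\top x+r\xi_i$. The network only has to evaluate $G$ and the density at $\widetilde O(1)$ points, which is ordinary Hölder approximation in $d$ variables.

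**From scores to distributions.** Changing the drift on $I_k$ changes the path law by $O(\|\widehat S-s\|_k)$ in Hellinger distance. From time $t_{k+1}$ down to $\tau$, the truncated path moves by only $\widetilde O(\rho_k)$. The Cauchy–Schwarz inequality multiplies these two bounds.

## 5 Discussion

The geometry of the manifold enters the proof only through a fixed finite family of graph charts. The lower bound on the density is used once, to turn an absolute error into a relative one. The derivative bounds in Assumption S serve only to let a network compute the known function $t\mapsto\int_0^tb$, and are unnecessary if its value is supplied as an input. As in the original theorem, the loss is minimized exactly, the diffusion runs in continuous time, and the tuning uses $(d,\alpha,\beta)$. It would be useful to know whether cubature can also give good dependence on $D$.

## References

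Azangulov, I., Deligiannidis, G. and Rousseau, J. (2024) Convergence of diffusion models under the manifold hypothesis in high-dimensions. arXiv:2409.18804.

Divol, V. (2022) Measure estimation on manifolds: an optimal transport approach. *Probability Theory and Related Fields*, **183**, 581–647.

Fu, G., Suzuki, T., Lee, W. S. and Nitanda, A. (2026) Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.

Gao, Y. and Jiao, Y. (2026) Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.

Ghosal, S. and van der Vaart, A. W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, **29**, 1233–1263.

Haussmann, U. G. and Pardoux, E. (1986) Time reversal of diffusions. *The Annals of Probability*, **14**, 1188–1205.

Mu, X., Shang, Z., Zhou, Z., Zhou, C., Meng, Q., Yan, G. and Ma, Z. (2026) Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894.

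Oko, K., Akiyama, S. and Suzuki, T. (2023) Diffusion models are minimax optimal distribution estimators. In *International Conference on Machine Learning*. arXiv:2303.01861.

Saha, S. and Guntuboyina, A. (2020) On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, **48**, 738–762.

Schmidt-Hieber, J. (2020) Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, **48**, 1875–1897.

Shaham, U., Cloninger, A. and Coifman, R. R. (2018) Provable approximation properties for deep neural networks. *Applied and Computational Harmonic Analysis*, **44**, 537–557.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2020) Score-based generative modeling through stochastic differential equations. arXiv:2011.13456.

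Stéphanovitch, A., Aamari, E. and Levrard, C. (2025) Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.

Tang, R. and Yang, Y. (2023) Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *The Annals of Statistics*, **51**, 1282–1308.

Tang, R. and Yang, Y. (2024) Adaptivity of diffusion models to manifold structures. In *International Conference on Artificial Intelligence and Statistics*, PMLR **238**.

Yakovlev, K. and Puchkin, N. (2025) Generalization error bound for denoising score matching under relaxed manifold assumption. arXiv:2502.13662.

Yarotsky, D. (2017) Error bounds for approximations with deep ReLU networks. *Neural Networks*, **94**, 103–114.

Zhang, Z., Huang, K., Zhao, T., Wang, M. and Chen, M. (2026) Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645.

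---

# Supplementary Materials

**Notation.** We write $\ell=\log n$ and take $n$ large, which suffices because $d_\gamma(\widehat p,\mu)$ is bounded. Throughout, (4) holds and $n^{-O(1)}\le\tau\le1$. Hence $K=O(\ell)$, and for $t\in I_k$,
$$\sigma_t\asymp\rho_k,\qquad m_t,\sigma_t\ge n^{-O(1)},\qquad \int_{I_k}\sigma_t^{-2}dt\lesssim\ell .\tag{5}$$
For $a>0$, the Hölder class $C^a$ consists of functions with bounded derivatives up to order $\lceil a\rceil-1$, those of top order being Hölder of exponent $a-\lceil a\rceil+1$. The $C^0$ norm is the supremum norm.

We use two standard facts about ReLU networks. They go back to Yarotsky (2017), and are Lemma A.2 and Theorem 5 of Schmidt-Hieber (2020).

* **(N1)** For every integer $j\ge1$, a network of depth $O(j)$, with bounded width and parameters, computes $xy$ on $[0,1]^2$ to within $2^{-j}$.
* **(N2)** Let $a>0$ and $0<h\le1/2$. A function of bounded $C^a$ norm on a fixed cube in $\mathbb R^d$ is uniformly within $h^a$ of a network of depth $O(\log(1/h))$ with $O(h^{-d}\log(1/h))$ nonzero parameters, all bounded by a constant.

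## A Regularity of the Submanifold

The manifold is *$\beta$-smooth* if there is $r_0>0$ such that, for each $y\in\mathcal M$, the map $\mathcal M\ni x\mapsto\mathrm{Proj}_{T_y\mathcal M}(x-y)$ has a local inverse $\Psi_y$ at $y$, defined on the ball of radius $r_0$ in $T_y\mathcal M$, with uniformly bounded $C^\beta$ norm. The density is *$\alpha$-smooth* if the functions $f^*\circ\Psi_y$ have uniformly bounded $C^\alpha$ norms. Because the reach is bounded below, we may decrease $r_0$ so that the image of $\Psi_y$ contains $\mathcal M\cap\mathbb B(y,r_0)$ (Divol, 2022, Lemma 20).

**Lemma A.1.** *There are a constant $c_0>0$ and $O(1)$ cubes $Q_j\subset\mathbb R^d$ of side $6c_0$ such that $\mu=\sum_j(G_j)_\#(v_j\,dz)$, where:*

1. *$G_j:Q_j\to\mathcal M$ has bounded $C^\beta$ norm, and $U_j^\top G_j(z)=z$ for a matrix $U_j$ with orthonormal columns;*
2. *$v_j:Q_j\to[0,\infty)$ has bounded $C^\alpha$ norm, and its support is at distance at least $c_0$ from $\partial Q_j$;*
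3. *$\int_{Q_j}\varphi(G_j(z))\,dz\lesssim\int\varphi\,d\mu$ for every measurable $\varphi\ge0$.*

*Proof.* Let $c_0=r_0/(4\sqrt d)$, and let $\{y_j\}$ be a maximal $c_0$-separated subset of $\mathcal M$. Take smooth functions $\chi_j\ge0$ on $\mathbb R^D$, supported in $\mathbb B(y_j,2c_0)$, that sum to one on $\mathcal M$. Let the columns of $U_j$ be an orthonormal basis of $T_{y_j}\mathcal M$, and put
$$Q_j=U_j^\top y_j+[-3c_0,3c_0]^d,\qquad G_j(z)=\Psi_{y_j}\big(U_j(z-U_j^\top y_j)\big),\qquad v_j=\big((\chi_jf^*)\circ G_j\big)\,J_j,$$
where $J_j=\det(\nabla G_j^\top\nabla G_j)^{1/2}$.

Statement 1 holds by construction. It implies that $J_j\ge1$, so $J_j\in C^{\beta-1}\subset C^\alpha$. It also implies that $v_j$ vanishes outside $\mathbb B(U_j^\top y_j,2c_0)$. This proves statement 2. The area formula gives the decomposition of $\mu$, and gives statement 3 because $J_j\ge1$ and $f^*\gtrsim1$. ∎

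## B Proofs of the Main Results

Besides Lemma 1, we need a sampling bound and an estimation bound. Both are proved in Appendix D.

**Lemma B.1.** *For every realization of the sample,*
$$d_\gamma(\widehat p,\mu)\lesssim n^{-1}+\tau^{\gamma/2}+\sqrt\ell\,\sum_{k<K}\rho_k^\gamma\,\|\widehat S-s\|_k .$$

**Lemma B.2.** *If $W_k\le n^{O(1)}$, then for every fixed $S^\circ\in\Phi_k$,*
$$\mathbb E\|\widehat S-s\|_k^2\lesssim\|S^\circ-s\|_k^2+\widetilde O(R_k/n).$$

Choose $\Phi_k$ by Lemma 1 with a resolution $h_k\in[\rho_k,1]$, and let $\varepsilon_k$ be the corresponding value of $\varepsilon$. The three lemmas give
$$\mathbb E\,d_\gamma(\widehat p,\mu)=\widetilde O\Big(n^{-1}+\tau^{\gamma/2}+\max_k\mathcal E_k\Big),\qquad \mathcal E_k=\rho_k^\gamma\big(\varepsilon_k+(nh_k^d)^{-1/2}\big).$$
Note that $(nh_*^d)^{-1/2}=h_*^\alpha$. When $\rho_k\ge h_*$, both theorems take $h_k=\rho_k$, and then
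$$\mathcal E_k=n^{-1/2}\rho_k^{\gamma-d/2}\le n^{-1/2}\vee h_*^{\alpha+\gamma}.$$
It remains to choose $\tau$ and to treat the blocks with $\rho_k<h_*$.

*Proof of Theorem 1.* Choose $K$ so that $h_*^{2\beta}\le\tau<2h_*^{2\beta}$, and take $h_k=h_*$ on the remaining blocks. Then $\tau^{\gamma/2}\lesssim h_*^{\beta\gamma}$. Since $h_*^\beta\le\rho_k<h_*$ and $\gamma\le1$,
$$\mathcal E_k=2\rho_k^\gamma h_*^\alpha+\rho_k^{\gamma-1}h_*^\beta\le2h_*^{\alpha+\gamma}+h_*^{\beta\gamma}.\qquad∎$$

*Proof of Theorem 2.* Choose $K$ so that $n^{-2\beta/d}\le\tau<2n^{-2\beta/d}$. Then $\tau^{\gamma/2}\lesssim n^{-\beta\gamma/d}$. On the remaining blocks, $n\rho_k^{2\beta+d-2}\le n\rho_k^{2\alpha+d}<1$, so the stated $h_k$ exceeds $\rho_k$. By the definition of $h_k$, both $h_k^\alpha$ and $h_k^\beta/\rho_k$ are at most $(nh_k^d)^{-1/2}$. Therefore
$$\mathcal E_k\le3\rho_k^\gamma(nh_k^d)^{-1/2}.$$
As a function of $\rho_k\in[n^{-\beta/d},h_*]$, the right side is a maximum of two power functions, so it is largest at an endpoint. At the left endpoint $h_k=n^{-1/d}$ and the value is $3n^{-\beta\gamma/d}$. At the right endpoint $h_k=h_*$ and the value is $3h_*^{\alpha+\gamma}$. ∎

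## C Proof of Lemma 1

For $t\in I_k$, put $r=\sigma_t/m_t$. Define
$$\kappa(w)=e^{-|w|^2/2}(1,w)\in\mathbb R\times\mathbb R^D,\qquad F(x,t)=\int\kappa\Big(\frac{y-x}{r}\Big)\mu(dy),$$
and write $\kappa=(\kappa_0,\kappa_1)$ and $F=(F_0,F_1)$. The variable $X_t/m_t=X_0+rZ$ has density $(2\pi r^2)^{-D/2}F_0$, and
$$s(m_tx,t)=\frac{F_1(x,t)}{\sigma_tF_0(x,t)} .$$

Let $\theta=n^{-a}$ and $\Omega=\{(x,t):t\in I_k,\ F_0(x,t)\ge n\theta\}$. Since $r\ge n^{-O(1)}$, we can fix the constant $a$ so large that
$$\Pr\big((X_t/m_t,t)\notin\Omega\big)\lesssim\Pr(|Z|>n)+n\theta\,r^{-D}(L_0+nr)^D\lesssim n^{-2}.\tag{6}$$
Then fix $A\asymp\sqrt\ell$ such that $|\kappa(w)|\le\theta$ whenever $|w|\ge A$.

The first tool replaces integrals by sums.

**Lemma C.1** (Cubature)**.** *Let $\nu$ be a finite measure on a compact set $E\subset\mathbb R^m$, where $m\le D$, and let $c$ be a constant. There is a positive measure $\omega$ on $E$, with the same mass as $\nu$ and with $O(\ell^m)$ atoms, such that*
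$$\Big|\int q\,\kappa(P)\,d(\nu-\omega)\Big|\le2\theta\,\nu(E)\sup_E|q|$$
*for all polynomials $q:\mathbb R^m\to\mathbb R$ and $P:\mathbb R^m\to\mathbb R^D$ of degree at most $c$ with $\operatorname{diam}P(E)\le cA$.*

*Proof.* For $z\ge0$, the first $N$ terms of the series of $e^{-z}$ leave an error of at most $(ez/N)^N$. Since $A^2\asymp\ell$, it follows that on $\mathbb B(0,(c+1)A)$ the function $\kappa$ is within $\theta$ of a polynomial $\widetilde\kappa$ of degree $O(\ell)$.

Map each point of $E$ to the vector of its monomials of degree at most $c(1+\deg\widetilde\kappa)$. The $\nu$-average of this map lies in the convex hull of its compact image. Carathéodory's theorem therefore gives a positive measure $\omega$ with $O(\ell^m)$ atoms and the same moments as $\nu$ up to that degree.

If $P(E)$ misses $\mathbb B(0,A)$, then $|\kappa(P)|\le\theta$ on $E$ and the bound holds. Otherwise $P(E)\subset\mathbb B(0,(c+1)A)$, and the bound holds because $\int q\,\widetilde\kappa(P)\,d(\nu-\omega)=0$. ∎

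The second tool turns formulas into networks. By a *circuit* we mean a feed-forward computation with $O(1)$ levels, whose gates are:

* ReLU networks of depth $O(\ell)$, with size and parameters bounded by $n^{O(1)}$, including affine maps;
* products of two numbers;
* the functions $e^{-z}$ on $[0,n^c]$, $1/z$ and $\sqrt z$ on $[n^{-c},n^c]$, and $\int_0^zb$ on $[0,T]$, where $c$ is a constant.

Its *size* is the number of gates plus the number of nonzero parameters in its ReLU gates. The following routine fact is proved in Appendix D.3.

**Lemma C.2.** *Suppose that, on some set of inputs, all values in a circuit of size $N$ are bounded by $n^{O(1)}$ and all arguments lie in the domains above. On this set, the circuit is within $1/n$ of a ReLU network of depth $O(\ell^4)$, with width and sparsity $\widetilde O(N)$ and parameters bounded by $n^{O(1)}$.*

We now reduce Lemma 1 to the approximation of $F$. By (1) and (5), $\|s\|_k^2\lesssim\ell$. The zero network therefore suffices unless
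$$A^{\beta+2}\varepsilon\le c_1,\tag{7}$$
where $c_1$ is a small constant of our choice. In particular, it suffices when $\alpha=0$ and $h>\rho_k$. Assuming (7), Sections C.1 and C.2 construct a circuit $\widehat F$ of size $\widetilde O(h^{-d})$ such that
$$|\widehat F-F|\lesssim A^{\beta+2}\varepsilon\,F_0+\theta\qquad\text{on }\mathbb R^D\times I_k .\tag{8}$$

Granting (8), on $\Omega$ we have $|\widehat F-F|\le\delta F_0$, where $\delta=C(A^{\beta+2}\varepsilon+1/n)\le1/2$. We also have $|F_1|\le AF_0+\theta\le2AF_0$. Hence
$$\Big|\frac{\widehat F_1}{\widehat F_0}-\frac{F_1}{F_0}\Big|\le\frac{|\widehat F_1-F_1|+2A|\widehat F_0-F_0|}{\widehat F_0}\le6A\delta\qquad\text{on }\Omega .$$

The quantities $m_t$, $\sigma_t$, $r$ and their reciprocals are computed from $t$ by $O(1)$ gates. Thus $(m_tx,t)\mapsto\widehat F_1/(\sigma_t\widehat F_0)$ is a circuit of size $\widetilde O(h^{-d})$. It satisfies the hypothesis of Lemma C.2 for $(x,t)\in\Omega$, by (5) and because there $\widehat F_0\ge n\theta/2$ and $\operatorname{dist}(x,\mathcal M)\le Ar$.

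Let $S$ be the resulting network, with its output coordinates clipped at a level $V_k\asymp A/\rho_k$ exceeding $2A/\sigma_{t_k}$. On $\Omega$ we have $|s|\le V_k$, so clipping does not increase the error there. By (1), $\sigma_t|S-s|(X_t,t)$ has fourth moment $O(A^4)$. By (6) and Cauchy–Schwarz, the complement of $\Omega$ contributes $O(A^2/n)$ to its second moment. Altogether,
$$\sigma_t^2\,\mathbb E|S(X_t,t)-s(X_t,t)|^2\lesssim A^2(\delta^2+1/n).$$
Integrating over $I_k$ with (5) proves Lemma 1. It remains to construct $\widehat F$.

### C.1 Case 1: $h=\rho_k$

By Lemma A.1, $\mathcal M$ is covered by $O(1)$ Lipschitz images of cubes. It can therefore be partitioned into $O(h^{-d})$ Borel cells of diameter at most $h\lesssim r$. Apply Lemma C.1 to the restriction of $\mu$ to each cell, with $E$ the closure of the cell, $q=1$ and $P(y)=(y-x)/r$. This gives $\widetilde O(h^{-d})$ atoms $y_i$ and weights $\omega_i$, independent of $(x,t)$, such that
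$$\widehat F(x,t)=\sum_i\omega_i\,\kappa\Big(\frac{y_i-x}{r}\Big)$$
satisfies $|\widehat F-F|\le2\theta$. This proves (8).

### C.2 Case 2: $h>\rho_k$

By (7), $\alpha>0$ and $(Ah)^\beta\le A^\beta h^\alpha\le c_1$. Also $t_k<1$, so $r\asymp\rho_k<h$. For small $c_1$ we thus have $h\le1/2$ and $2Ar\le c_0$.

Since $F$ is linear in $\mu$, it is enough to approximate each of the $O(1)$ terms given by Lemma A.1 with the error allowed in (8). Fix one term and drop its index $j$.

**The circuit.** By (N2), there are networks $\widehat G$ and $\widehat v$ of size $\widetilde O(h^{-d})$ such that, on $Q$,
$$|\widehat G-G|\lesssim h^\beta,\qquad|\widehat v-v|\lesssim h^\alpha,\qquad0\le\widehat v\le v .$$
For the last property, subtract $h^\alpha$ from an $h^\alpha$-approximation of $v$ and apply a ReLU. Extend all four functions to $\mathbb R^d$ by clipping the argument coordinatewise to $Q$. Then $v$ and $\widehat v$ vanish outside $Q$.

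Let $\omega=\sum_i\omega_i\delta_{\xi_i}$ be given by Lemma C.1, with $c$ sufficiently large, for Lebesgue measure on the closed ball $E=\mathbb B(0,A)\subset\mathbb R^d$. With $u=U^\top x$, the circuit for this term is
$$r^d\sum_i\omega_i\,\widehat v(u+r\xi_i)\,\kappa\Big(\frac{\widehat G(u+r\xi_i)-x}{r}\Big).\tag{9}$$
It contains $O(\ell^d)$ copies of $\widehat G$ and $\widehat v$, so its size is $\widetilde O(h^{-d})$.

**Localization.** Fix $(x,t)$. Put $w(\xi)=(G(u+r\xi)-x)/r$ and $g(\xi)=v(u+r\xi)$, and define $\widehat w$ and $\widehat g$ in the same way from $\widehat G$ and $\widehat v$. Let $\nu=r^d\,d\xi|_E$ and $\widehat\nu=r^d\omega$. Both measures have mass $O(1)$, and (9) equals $\int\widehat g\,\kappa(\widehat w)\,d\widehat\nu$.

On $Q$ we have $|G(z)-x|\ge|U^\top(G(z)-x)|=|z-u|$. The kernel is therefore at most $\theta$ when $|z-u|>Ar$, and the term of $F$ under consideration is
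$$\int_Q\kappa\Big(\frac{G(z)-x}{r}\Big)v(z)\,dz=\int g\,\kappa(w)\,d\nu+O(\theta).$$
If $u+rE$ misses the support of $v$, then $g=\widehat g=0$ on $E$ and we are done. Otherwise $u+rE\subset Q$, because $2Ar\le c_0$.

**Comparison.** Let $P$ and $q$ be the Taylor polynomials of $w$ and $g$ at $0$, of degrees $\lceil\beta\rceil-1$ and $\lceil\alpha\rceil-1$. They appear only in the analysis. On $E$, the remainders are $O((Ar)^\beta/r)$ and $O((Ar)^\alpha)$. Thus both $(w,g)$ and $(\widehat w,\widehat g)$ are within $\eta=CA^\beta\varepsilon$ of $(P,q)$ on $E$, and $A^2\eta\le1$ by (7). Since $w$ is $O(1)$-Lipschitz and $g$ is bounded, we get $\operatorname{diam}P(E)\lesssim A$ and $\sup_E|q|\lesssim1$.

We need one elementary inequality. If $|z-z'|\le\eta$, $|\lambda-\lambda'|\le\eta$ and $|\lambda|\lesssim1$, then
$$|\lambda'\kappa(z')-\lambda\kappa(z)|\lesssim A^2\eta\,\kappa_0(z)+\theta .\tag{10}$$
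Indeed, if $|z|>2A$, both terms on the left are $O(\theta)$. If $|z|\le2A$, then on the segment from $z$ to $z'$ we have $\kappa_0\le e^{2A\eta}\kappa_0(z)$, and hence $|\kappa|+|\nabla\kappa|\lesssim A^2\kappa_0(z)$.

Use (10) to replace both integrands by $q\,\kappa(P)$, and then apply Lemma C.1 to $q\,\kappa(P)$ and to $\kappa(P)$:
$$\begin{aligned}\Big|\int\widehat g\,\kappa(\widehat w)\,d\widehat\nu-\int g\,\kappa(w)\,d\nu\Big|
&\lesssim\Big|\int q\,\kappa(P)\,d(\widehat\nu-\nu)\Big|+A^2\eta\int\kappa_0(P)\,d(\widehat\nu+\nu)+\theta\\
&\lesssim A^2\eta\int\kappa_0(P)\,d\nu+\theta .\end{aligned}$$
Finally, $\kappa_0(P)\lesssim\kappa_0(w)+\theta$ by (10), and statement 3 of Lemma A.1 gives
$$\int\kappa_0(w)\,d\nu\le\int_Q\kappa_0\Big(\frac{G(z)-x}{r}\Big)dz\lesssim F_0(x,t).$$
This proves (8), and with it Lemma 1. ∎

**Remark C.1.** The power of $\log n$ depends on $D$ only through the $O(\ell^D)$ atoms per cell in Case 1. Tang and Yang have the same dependence and observe that it can be removed when $d\ge3$ (their Remark B.2). It can be removed here too.

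Take cells of diameter $h\wedge n^{-\zeta}$ for a fixed $\zeta>0$. On a cell, write $y=y'+y''$, where $y'$ is the projection onto the affine tangent plane at a point of the cell. Then $|y''|/r\lesssim n^{-\zeta}$. Taylor expansion in $y''/r$ to order $\lceil a/\zeta\rceil$ has error $O(\theta)$, and its coefficients $\partial^i\kappa((y'-x)/r)$ are Gaussians times fixed polynomials. The proof of Lemma C.1 therefore needs only moments of degree $O(\ell)$ in $y'$ and $O(1)$ in $y''$, hence $O(\ell^d)$ atoms. The extra cells add $\widetilde O(n^{(\zeta d-1)/2})$ to the final bound, which is negligible for $d\ge3$ and small $\zeta$.

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma B.1

We telescope over the blocks, as in Oko et al. (2023), and compare consecutive terms with the classical Hellinger bound for a difference of expectations.

Since $\mathcal M\subset\mathbb B(0,L_0/2)$, we have $|\Pi(x)-y|\le|x-y|$ for all $x\in\mathbb R^D$ and $y\in\mathcal M$. It follows that
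$$|\Pi(x)-\Pi(x')|\le|x-x'|+2\operatorname{dist}(x',\mathcal M).\tag{11}$$

Let $\nu_k$ be the law of $\Pi(Y_\tau)$ when (2) is driven by $\widehat S$ from $Y_{t_k}\sim p_{t_k}$. At the two ends,
$$d_\gamma(\mu,\nu_0)\le\mathbb E|X_\tau-X_0|^\gamma\lesssim\tau^{\gamma/2},\qquad d_\gamma(\nu_K,\widehat p)\lesssim d_{\rm TV}\big(p_T,\mathcal N(0,I_D)\big)\lesssim m_T\le n^{-1}.$$
The total variation bound follows from convexity and Pinsker's inequality, since $\mathrm{KL}\big(\mathcal N(m_Ty,\sigma_T^2I_D)\,\|\,\mathcal N(0,I_D)\big)\lesssim m_T^2$ for $y\in\mathcal M$.

To compare $\nu_k$ with $\nu_{k+1}$, put $t'=t_{k+1}$ and consider two path laws, both starting from $Y_{t'}\sim p_{t'}$. Under $\mathbb Q$, the process is driven by $\widehat S$ throughout. Under $\mathbb P$, it is driven by $s$ on $I_k$ and by $\widehat S$ afterwards. Then $\Pi(Y_\tau)$ has law $\nu_k$ under $\mathbb P$ and law $\nu_{k+1}$ under $\mathbb Q$.

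Both drifts are Lipschitz in space with linear growth, uniformly on $[\tau,T]$. For $s$, this holds because $\mu$ has bounded support. Girsanov's theorem therefore applies and gives
$$H^2:=\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q}\big)^2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\int_{I_k}b_t\,\mathbb E\big|(\widehat S-s)(X_t,t)\big|^2dt\lesssim\|\widehat S-s\|_k^2 .$$

Let $f$ be a test function for $d_\gamma$, and put $\Delta=f(\Pi(Y_\tau))-f(\Pi(Y_{t'}))$. The subtracted term has the same mean under both laws. By Cauchy–Schwarz,
$$\Big|\int f\,d(\nu_k-\nu_{k+1})\Big|=\Big|\int\Delta\,d(\mathbb P-\mathbb Q)\Big|\le H\big(2\mathbb E_{\mathbb P}\Delta^2+2\mathbb E_{\mathbb Q}\Delta^2\big)^{1/2}.$$
It suffices to show that $\mathbb E\Delta^2\lesssim(\ell\rho_k^2)^\gamma$ under both laws, and to sum over $k$.

For $t_k\ge1$, this holds because $\Pi$ is bounded. For $t_k<1$, let $S$ be the field driving the process. Variation of constants in (2) gives
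$$Y_\tau=\frac{m_\tau}{m_{t'}}Y_{t'}+\int_\tau^{t'}\frac{m_\tau}{m_t}\,2b_t\,S(Y_t,t)\,dt+\Xi,$$
where $m_\tau/m_t=1+O(t_k)$ and $\Xi$ is a centered Gaussian vector with $\mathbb E|\Xi|^2\lesssim t_k$. Moreover, $\|S(Y_t,t)\|_{L^2}\lesssim\sqrt{\ell/t}$. Where $S=\widehat S$, this follows from (4). Where $S=s$, it follows from (1), since there $Y_t\sim p_t$. Hence $\|Y_\tau-Y_{t'}\|_{L^2}\lesssim\sqrt{\ell t_k}$.

Also, $\|\operatorname{dist}(Y_{t'},\mathcal M)\|_{L^2}\le\|X_{t'}-X_0\|_{L^2}\lesssim\sqrt{t_k}$. Now (11) and Jensen's inequality give $\mathbb E\Delta^2\lesssim(\ell t_k)^\gamma$. ∎

### D.2 Proof of Lemma B.2

This is the usual Bernstein argument for least squares. For $y\in\mathcal M$, define
$$[S]_y^2=\int_{I_k}\mathbb E|S(m_ty+\sigma_tZ,t)|^2\,\frac{t}{t_k}\,dt,\qquad g_y(x,t)=\frac{m_ty-x}{\sigma_t^2},\qquad\mathcal L_S(y)=[S-g_y]_y^2 .$$
The loss (3) is a sum over blocks, so on $I_k$ the estimator minimizes $\sum_i\mathcal L_S(x_i)$ over $\Phi_k$. Put $e(S)=\int[S-s]_y^2\,\mu(dy)$, which is within a factor two of $\|S-s\|_k^2$. By (1), the difference $\int\mathcal L_S\,d\mu-e(S)$ does not depend on $S$.

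By (4) and (5), $[S]_y+[g_y]_y\lesssim\ell$ for all $S\in\Phi_k$. Thus, for $S,S'\in\Phi_k$,
$$|\mathcal L_S(y)-\mathcal L_{S'}(y)|\lesssim\ell\,[S-S']_y\lesssim\ell^2 .\tag{12}$$
In particular, $\Delta_S=\mathcal L_S-\mathcal L_{S^\circ}$ is bounded by $C\ell^2$, has mean $e(S)-e(S^\circ)$, and has second moment at most $C\ell^2(e(S)+e(S^\circ))$.

Next, $\Phi_k$ contains a $1/n$-net $\mathcal C$ for the seminorm $\sup_y[\,\cdot\,]_y$ with $\log|\mathcal C|=\widetilde O(R_k)$. Indeed, there are $n^{O(R_k)}$ sparsity patterns. Within a pattern, changing the parameters by at most $\delta$, one layer at a time, changes the output on $[-n,n]^{D+1}$ by at most $\delta nL_k(CB_kW_k)^{L_k}$. The input leaves this cube with probability at most $e^{-n}$, and the outputs are bounded by $V_k$. It is therefore enough to choose one member of $\Phi_k$ from each occupied cell of a parameter grid of mesh $\delta$, with $\log(1/\delta)=\widetilde O(1)$.

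Apply Bernstein's inequality, a union bound and the inequality $2\sqrt{xy}\le x+y$. With probability at least $1-e^{-u}$, every $S\in\mathcal C$ satisfies
$$e(S)-e(S^\circ)\le\frac1n\sum_i\Delta_S(x_i)+\frac{e(S)+e(S^\circ)}2+\frac{C\ell^2(u+\log|\mathcal C|)}n .$$
Take the element $S\in\mathcal C$ nearest to $\widehat S$. By (12) and the minimality of $\widehat S$, both the empirical average above and $|e(S)-e(\widehat S)|$ are at most $C\ell/n$. Hence
$$e(\widehat S)\le3e(S^\circ)+C\ell^2(1+u+\log|\mathcal C|)/n .$$
Integrating this tail bound over $u$ proves the lemma. ∎

### D.3 Proof of Lemma C.2

Let $\delta=e^{-C\ell^2}$, with $C$ large. After rescaling, (N1) computes a product of numbers bounded by $n^{O(1)}$ to within $\delta$, with depth and size $O(\ell^2)$.

Let $g$ be one of the four univariate gates. Its domain is covered by $O(\ell)$ consecutive intervals $[z_{i-1},z_i]$, of lengths $\lambda_i\ge n^{-O(1)}$, on which
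$$|g^{(j)}|\le n^{O(1)}\,j!\,\lambda_i^{-j}\qquad\text{for all }j\ge0 .$$
For $1/z$ and $\sqrt z$, use dyadic intervals. For $e^{-z}$, use $[0,1]$ followed by dyadic intervals, noting that $\lambda^je^{-\lambda}\le j!$. For $\int_0^zb$, use intervals of length $1/C_b$ and Assumption S.

On each interval, $g$ is a power series in the centered and rescaled variable, which lies in $[-\frac12,\frac12]$, and the coefficients are bounded by $n^{O(1)}$. Truncate the series at degree $O(\ell^2)$ and evaluate it by Horner's rule with approximate products. The partial results remain bounded by $n^{O(1)}$, and the error is $O(\delta)$. The depth and size are $O(\ell^4)$. Join the pieces by the identity
$$g(z)=g(z_0)+\sum_i\big[g\big((z\vee z_{i-1})\wedge z_i\big)-g(z_{i-1})\big],$$
whose right side also extends $g$ to an $n^{O(1)}$-Lipschitz function on $\mathbb R$.

Replace every product and univariate gate in this way, and leave the ReLU gates unchanged. Every exact gate is $e^{O(\ell^2)}$-Lipschitz on arguments bounded by $n^{O(1)}$, and there are $O(1)$ levels. By induction over the levels, the total error is at most $e^{O(\ell^2)}\delta$, where the implied constant does not depend on $C$. This is at most $1/n$ for large $C$.

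Finally, the identity $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$ passes values between gates and pads the depth. It costs $O(\ell^4)$ parameters per value, so the sparsity, and hence the width, is $\widetilde O(N)$. ∎
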